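\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{dfn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\Rn}{\mathbb{R}^n}
\newcommand{\R}{\mathcal{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title[Online Abstractions under a Divergence Bound]{Online Abstractions for Coupled Multi-Agent Systems under a One-Sided Divergence Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study decentralized finite horizon abstractions of coupled single integrator agents in $\Rn$ with bounded inputs. In the known conditions for a well posed discretization, the cells and the guaranteed sets of successors shrink as the Lipschitz constant of an agent's dynamics in its own state grows. We remove this constant. We assume that the couplings are continuous, that their variation over the neighbors' possible positions during one step is below the input bound, and that their divergence in the agent's own state is bounded below by an $L^n$ function. Regular decompositions which meet the variation condition then have well posed refinements. These contain reduced abstractions whose composition is correct and nonblocking over the horizon. We bound the number of reduced states explicitly, through the discretized volume, the $L^n$ norm and the logarithm of the number of neighbor configurations. The full refinement can be much larger. For a single agent, the bound matches the worst-case size of a well posed discretization up to a factor depending only on $n$.
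\end{abstract}

\maketitle

\section{Introduction}

Tools from formal verification can plan for a team of dynamic agents once each agent has been replaced by a finite model whose transitions can be executed by feedback. The cost of planning grows with the size of these models, which are called abstractions. It is therefore important to know which features of the dynamics force an abstraction to be large.

Standard constructions for nonlinear systems rest on a bound for the separation of nearby trajectories \cite{ZPMT,RWR}; for a construction with nonuniform cells see \cite{CEJ}. For coupled agents with bounded inputs, Boskos and Dimarogonas developed decentralized abstractions in which feedback makes each transition deterministic \cite{BD-EJC,BD-SIAM}. Their online framework \cite{BD}, continued in \cite{BD-FH}, discretizes overapproximations of the reachable sets over a finite horizon. Its main result, \cite[Theorem~5.1]{BD}, gives conditions on the time step and the cell diameters under which every cell can be steered to every point of some ball. Both there and in \cite{BD-FH}, the conditions involve the Lipschitz constant $L_1$ of the coupling in the neighbors' states and its Lipschitz constant $L_2$ in the agent's own state. If $v$ is the input bound, the conditions of \cite{BD} keep the radii of the cells and of the ball below $v/L_2$. An agent which moves in a strongly sheared current thus receives at least a constant multiple of $(L_2/v)^n$ cells per unit volume, and a current that is not Lipschitz is not covered.

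Here we replace $L_2$ by a bound on the compression of volume. Suppose that, for each configuration of the neighbors' cells, the coupling stays during one step within $\sigma<v$ of one of $m$ continuous fields $F_\alpha$. Suppose also that $\frac1n\dv F_\alpha\ge-D-\gamma_\alpha$ on the relevant region $\Omega$, with a constant $D\ge0$ and nonnegative $\gamma_\alpha\in L^n(\Omega)$. For $0<a<v-\sigma$ and a duration $h$ not exceeding the time step, put
\begin{align}
\Lambda&:=\frac{1}{\omega_na^n}\Bigg(\Big(\frac1h+D\Big)\vol(\Omega)^{1/n}+\Big(\sum_{\alpha=1}^m\int_\Omega\gamma_\alpha^n\Big)^{1/n}\Bigg)^{n},\label{Lambda}\\
K&:=3\big(\log m+n\log(n+1)+4n\big)\Lambda,\label{K}
\end{align}
where $\omega_n$ is the volume of the unit ball. Under a mild regularity condition on the cells, we prove that the decompositions have well posed refinements (Theorem~\ref{thm:main}). Moreover, $K+1$ states per agent suffice for an abstraction whose composition is correct and nonblocking over the horizon (Corollary~\ref{cor:product}). No smallness of $D$ or $\gamma_\alpha$ is needed for this. An $L_2$-Lipschitz field allows $D=L_2$ and $\gamma_\alpha=0$, and under the hypotheses of \cite{BD} we recover the radius of the ball obtained there. An incompressible field allows $D=0$ and $\gamma_\alpha=0$, however rough it is. For a single agent, both $\vol(\Omega)^{1/n}/h$ and the $L^n$ norm are needed in \eqref{Lambda}, and their coefficients are sharp up to the $n$-th root of the prefactor in \eqref{K} (Proposition~\ref{prop:sharp}).

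The refined cells are adapted to the dynamics. Some adaptation is unavoidable, since we show that a criterion based on diameters alone must depend on $L_2$. Our bound for the total number of refined cells is also free of $L_2$, but it is exponential in $m$. Only the $K+1$ reduced states are needed to run the abstraction.

The proof uses ideas from two other areas. In work on flame fronts, Nolen and Novikov \cite{NN} bounded the volume of reachable sets in incompressible flows from below by the Brunn--Minkowski inequality. Cardaliaguet, Nolen and Souganidis \cite{CNS} combined the isoperimetric and H\"older inequalities to allow a divergence that is small in $L^n$, and pointed out that sinks trap controlled trajectories; see also \cite{BIN,Co}. Our Lemma~\ref{lem:volume} adapts these arguments. Choosing points at random and disposing of the uncovered remainder by a volume argument is the method of Rogers for coverings by convex bodies \cite{Ro}; see \cite{Na} for its relation to fractional coverings. The main new step is Proposition~\ref{prop:landing}. It runs such a selection backwards in time, over geometrically shrinking intervals, and so handles reachable sets whose shape is unknown.

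Section~2 fixes the notation and Section~3 describes the abstraction problem. In Section~4 we construct the points at which the transitions end and the feedback laws that reach them. Section~5 contains the main theorem, its consequences and the lower bounds, and Section~6 concludes.

\section{Preliminaries and Notation}

We write $|\cdot|$ for the Euclidean norm, $B(x;R)$ for the closed ball of radius $R$ about $x$, and $B(R):=B(0;R)$. Minkowski sums are denoted by $A+A'$, Lebesgue measure by $\vol$, and cardinality by $\#$. We set $s_+:=\max\{s,0\}$ and $\|\gamma\|_A:=(\int_A|\gamma|^n)^{1/n}$. Logarithms are natural. The Brunn--Minkowski inequality (see \cite{Ga}) states that all nonempty compact sets $A,A'\subset\Rn$ satisfy
\begin{equation}\label{BM}
\vol(A+A')^{1/n}\ge\vol(A)^{1/n}+\vol(A')^{1/n}.
\end{equation}

The agents are indexed by $\N:=\{1,\ldots,N\}$. Agent $i$ has a set $\N_i\subset\N\setminus\{i\}$ of $N_i$ neighbors, whose states are collected in the vector $\mathbf x_j=(x_\kappa)_{\kappa\in\N_i}$. The network graph is arbitrary. A transition system consists of states, initial states, actions and a relation $z\overset{\alpha}{\longrightarrow}z'$ labeled by the actions.

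\section{Abstraction over a Finite Horizon}

Consider the system
\begin{equation}\label{system}
\dot x_i=f_i(x_i,\mathbf x_j)+v_i,\qquad x_i\in\Rn,\quad i\in\N,
\end{equation}
with continuous couplings $f_i$. An input $v_i$ is admissible if it is measurable and bounded in norm by the constant $v_{\max}(i)>0$. Solutions are absolutely continuous, and need not be unique for a given input.

We follow the setting of \cite{BD}. Fix an initial state $\mathbf X_0=(X_{10},\ldots,X_{N0})$, a time step $\delta t$ and a horizon $T=\ell\delta t$, $\ell\in\mathbb N$. We are given bounded open sets $\R_i^-\subset\R_i$ with the following property. Every solution on an interval $[0,t]$, starting at $\mathbf X_0$ and driven by admissible inputs, has $x_i(t)\in\R_i$ if $t\le T$, and $x_i(t)\in\R_i^-$ if $t\le T-\delta t$. Such sets exist for the locally Lipschitz, forward complete systems of \cite{BD}, where they are written $\R_i([0,T-\delta t])$ and $\R_i([0,T])$.

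Let $g_i:\mathbb R^{(N_i+1)n}\to B(M(i))$ be a continuous map which agrees with $f_i$ on $\R_i\times\prod_{\kappa\in\N_i}\R_\kappa$. For instance, one may truncate $f_i$ radially at a sufficiently large level $M(i)$, as in \cite{BD-FH}. Set
\[
c_i(t):=(M(i)+v_{\max}(i))t,\qquad \Omega_i:=\R_i^-+B(c_i(\delta t)).
\]
The set $\Omega_i$ is bounded and open.

\begin{dfn}
A \emph{cell decomposition} of $\R_i$ is a finite family of sets with union $\R_i$ whose interiors are nonempty and pairwise disjoint. We always require it to be \emph{compliant}, meaning that a cell which meets $\R_i^-$ lies in $\R_i^-$. It is \emph{regular} if each cell in $\R_i^-$ is contained in the closure of its interior. A decomposition $\cS_i$ \emph{refines} $\cC_i$ if each cell of $\cS_i$ lies in a cell of $\cC_i$, called its \emph{parent}.
\end{dfn}

Given decompositions $\cS_\kappa$, $\kappa\in\N$, a \emph{cell configuration} of agent $i$ consists of a cell $S_i\in\cS_i$ with $S_i\subset\R_i^-$ and of cells $S_\kappa\in\cS_\kappa$, $\kappa\in\N_i$.

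\begin{dfn}\label{dfn:target}
A point $x'$ is a \emph{target} of a cell configuration of $i$ if there is a continuous feedback law $k(t,x_i,\mathbf x_j;x_{i0})$, $x_{i0}\in S_i$, with the following property. For every $x_{i0}\in S_i$ and all continuous disturbances $\mathbf d_j=(d_\kappa)_{\kappa\in\N_i}$ with
\begin{equation}\label{disturbance}
d_\kappa(t)\in\big(S_\kappa+B(c_\kappa(t))\big)\cap\R_\kappa,\qquad t\in[0,\delta t],
\end{equation}
the problem $\dot x_i=g_i(x_i,\mathbf d_j)+k(t,x_i,\mathbf d_j;x_{i0})$, $x_i(0)=x_{i0}$, has a unique solution on $[0,\delta t]$, and along it
\begin{equation}\label{consistency}
x_i(\delta t)=x',\qquad |k|<v_{\max}(i),\qquad \dist(x_i(t),S_i)<c_i(t)\ \text{ for }t>0.
\end{equation}
The discretization is \emph{well posed} if every cell configuration of every agent has a target.
\end{dfn}

This is the Consistency Condition of \cite{BD}, where the transition to any cell containing a target is called well posed. All targets lie in $\Omega_i$, which is covered by the auxiliary cells used there. That paper also asks that $k$ be globally Lipschitz in $(x_i,\mathbf x_j)$, uniformly in its other arguments. Our feedback laws have this property whenever $g_i$ is globally Lipschitz, as it is in \cite{BD}.

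For later comparison we recall the result to be improved. Suppose that each cell $C$ of agent $\kappa$ has a reference point $x_C\in C$ with $C\subset B(x_C;d_{\max}(\kappa)/2)$, and put
\[
\Delta(i):=\Big(\sum_{\kappa\in\N_i}d_{\max}(\kappa)^2\Big)^{1/2},\qquad
\mathbf M(i):=\Big(\sum_{\kappa\in\N_i}(M(\kappa)+v_{\max}(\kappa))^2\Big)^{1/2}.
\]
In \cite{BD}, the map $g_i$ has Lipschitz constants $L_1(i)$ in $\mathbf x_j$ and $L_2(i)$ in $x_i$ on a set containing $\Omega_i\times\prod_{\kappa\in\N_i}\R_\kappa$. With the best choice of its diameter ratios, \cite[Theorem~5.1]{BD} requires for each agent, whose index we omit, a number $\lambda\in(0,1)$ with
\begin{align}
\frac{d_{\max}}{2\delta t}+L_1\frac{\Delta}{2}+L_2\frac{d_{\max}}{2}&<(1-\lambda)v_{\max},\label{old1}\\
\frac{d_{\max}}{2\delta t}+L_1\Big(\frac{\Delta}{2}+\mathbf M\delta t\Big)+L_2\lambda v_{\max}\delta t&<(1-\lambda)v_{\max}.\label{old2}
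\end{align}
It concludes that the targets of each configuration include a ball of radius $\lambda v_{\max}\delta t$. By \eqref{old1} and \eqref{old2}, both $d_{\max}/2$ and this radius are less than $v_{\max}/L_2$. We will use the following hypothesis instead.

\begin{dfn}\label{dfn:nominal}
Let $\cC_\kappa$, $\kappa\in\N$, be cell decompositions. Continuous fields $F_1,\ldots,F_m:\Rn\to B(M(i))$ form a \emph{nominal family for agent $i$ with mismatch $\sigma\ge0$} if the following hold.

\noindent\textit{(N1)} To each choice of cells $C_\kappa\in\cC_\kappa$, $\kappa\in\N_i$, there is assigned an index $\alpha$ such that
\[
|g_i(x,\mathbf y)-F_\alpha(x)|\le\sigma
\]
whenever $x\in\Omega_i$ and $y_\kappa\in(C_\kappa+B(c_\kappa(\delta t)))\cap\R_\kappa$ for all $\kappa\in\N_i$.

\noindent\textit{(N2)} There are a constant $D\ge0$ and nonnegative $\gamma_1,\ldots,\gamma_m\in L^n(\Omega_i)$ such that
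\begin{equation}\label{div}
\tfrac1n\dv F_\alpha\ge-D-\gamma_\alpha
\end{equation}
on $\Omega_i$, in the sense of distributions.
\end{dfn}

The basic example is obtained by freezing the neighbors at their reference points (Corollary~\ref{cor:lipschitz}). Several choices of cells may share an index, so weak couplings can allow $m=1$.

\section{Design of the Landing Sets and Control Laws}

Let $F:\Rn\to B(M)$ be continuous and let $a>0$. An \emph{$a$-curve} of $F$ is an absolutely continuous curve $\xi$ with $|\dot\xi-F(\xi)|\le a$ almost everywhere. Denote by $A(x;t)$ the set of values $\xi(t)$ of the $a$-curves with $\xi(0)=x$. It is nonempty by Peano's theorem and lies in $B(x;(M+a)t)$. The defining condition is equivalent to $|\xi(t)-\xi(s)-\int_s^tF(\xi)|\le a(t-s)$ for all $s\le t$, which is preserved by uniform limits. By the Arzel\`a--Ascoli theorem, the set $\{(x,t,y):y\in A(x;t)\}$ is therefore closed. This gives the compactness of $A(x;t)$ and the measurability needed below. For the field $F_\alpha$ we write $A_\alpha(x;t)$.

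The first lemma shows that a reachable set can be small only if it has passed through a region of compression. For smooth divergence free fields, part (ii) and its proof are found in \cite{NN}. The use of H\"older's inequality follows \cite{CNS}.

\begin{lemma}\label{lem:volume}
Let $\theta>0$ and let $\Omega$ be an open set containing $B(x;(M+a)\theta)$.

\noindent\textit{(i)} If $F$ is $L$-Lipschitz on $\Omega$ and $\dot\chi=F(\chi)$, $\chi(0)=x$, then $A(x;\theta)$ contains the ball $B(\chi(\theta);a\theta/(1+L\theta))$.

\noindent\textit{(ii)} Suppose that $\frac1n\dv F\ge-D-\gamma$ on $\Omega$ in the sense of distributions, where $D\ge0$ and $0\le\gamma\in L^n(\Omega)$. Let $\pi_\theta$ be the probability measure on $[0,\theta]$ with density proportional to $e^{Dt}$. Then
\begin{equation}\label{volume}
\Big(\frac1\theta+D\Big)\vol(A(x;\theta))^{1/n}+\int_0^\theta\|\gamma\|_{A(x;t)}\,\pi_\theta(dt)\ge a\,\omega_n^{1/n}.
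\end{equation}
\end{lemma}

\begin{proof}[Proof of (i)]
For $|w|\le a/(1+L\theta)$, the curve $\xi(t):=\chi(t)+tw$ stays in $\Omega$ on $[0,\theta]$ and satisfies $|\dot\xi-F(\xi)|\le(1+Lt)|w|\le a$.

\noindent\textit{Proof of (ii).} Assume first that $F$ is smooth and globally $L$-Lipschitz, with flow $\Phi_s$. In this case we use the divergence bound only on the ball $B(x;(M+a)\theta)$. Write $A_t:=A(x;t)$ and $\rho(t):=\vol(A_t)^{1/n}$. Part (i) gives $A_{t+s}\supset\Phi_s(A_t)+B(as/(1+Ls))$, so \eqref{BM} yields
\begin{equation}\label{step}
\rho(t+s)\ge\vol(\Phi_s(A_t))^{1/n}+\frac{as\,\omega_n^{1/n}}{1+Ls}.
\end{equation}
In particular $\rho(t)>0$ for $t>0$. Since $|\dv F|\le nL$, Liouville's formula and \eqref{step} show that $e^{Lt}\rho(t)$ is nondecreasing. Hence $\rho$ is differentiable almost everywhere. At a point of differentiability in $(0,\theta)$, letting $s\downarrow0$ in \eqref{step} gives
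\[
\dot\rho(t)\ge a\omega_n^{1/n}+\frac{\rho(t)^{1-n}}{n}\int_{A_t}\dv F
\ge a\omega_n^{1/n}-D\rho(t)-\|\gamma\|_{A_t},
\]
because $\int_{A_t}\gamma\le\|\gamma\|_{A_t}\rho(t)^{n-1}$. The function $e^{Dt}\rho(t)$ is the product of a smooth positive function and a nondecreasing one. The singular part of its derivative is thus nonnegative, and
\[
e^{D\theta}\rho(\theta)\ge\int_0^\theta e^{Dt}\big(a\omega_n^{1/n}-\|\gamma\|_{A_t}\big)dt.
\]
The inequality $1+D\theta\le e^{D\theta}$ implies $e^{D\theta}\le(1/\theta+D)\int_0^\theta e^{Dt}dt$. Dividing by $\int_0^\theta e^{Dt}dt$, we obtain \eqref{volume}.

In general, extend $\gamma$ by zero and let $F^\epsilon$ and $\gamma^\epsilon$ be the convolutions with a standard nonnegative mollifier. The field $F^\epsilon$ is smooth, globally Lipschitz and bounded by $M$. For small $\epsilon$ we have, on $B(x;(M+a)\theta)$, both $\frac1n\dv F^\epsilon\ge-D-\gamma^\epsilon$ and $|F^\epsilon-F|\le\eta_\epsilon<a$, where $\eta_\epsilon\to0$. The $(a-\eta_\epsilon)$-curves of $F^\epsilon$ from $x$ are then $a$-curves of $F$ on $[0,\theta]$. By the smooth case, the left hand side of \eqref{volume} is at least $(a-\eta_\epsilon)\omega_n^{1/n}-\|\gamma^\epsilon-\gamma\|_{\Rn}$. Let $\epsilon\to0$.
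\end{proof}

We now find one finite set on which the agent can land at a prescribed time, from every initial point and under every nominal field.

\begin{prop}\label{prop:landing}
Let $a,h>0$, let $X\subset\Rn$ be nonempty and compact, and let $\Omega\supset X+B((M+a)h)$ be bounded and open. Let the continuous fields $F_1,\ldots,F_m:\Rn\to B(M)$ satisfy \eqref{div} on $\Omega$, with $D\ge0$ and $0\le\gamma_\alpha\in L^n(\Omega)$. Then there is a set $Z\subset\Omega$ with at most $K$ points, $K$ being given by \eqref{Lambda} and \eqref{K}, such that
\begin{equation}\label{landing}
A_\alpha(x;h)\cap Z\ne\emptyset\qquad\text{for all }x\in X,\ \alpha=1,\ldots,m.
\end{equation}
\end{prop}

\begin{proof}
Put $H:=(1/h+D)\vol(\Omega)^{1/n}$ and $G:=(\sum_\alpha\|\gamma_\alpha\|_\Omega^n)^{1/n}$, so that $\Lambda=(H+G)^n/(\omega_na^n)$. As $\Omega$ contains a ball of radius $ah$, we have $\Lambda\ge1$. We work in the compact set
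\[
E:=\{(t,y):0\le t\le h,\ \dist(y,X)\le(M+a)t\}\subset[0,h]\times\Omega.
\]
The \emph{future} of $q=(t,y)\in E$ under $F_\alpha$ is
\[
J_\alpha(q):=\{(t',y'):t\le t'\le h,\ y'\in A_\alpha(y;t'-t)\}\subset E.
\]
Concatenation of curves shows that $J_\alpha(q')\subset J_\alpha(q)$ for $q'\in J_\alpha(q)$.

We start from $Z=\emptyset$ and add points in rounds. At any stage, let $W_\alpha$ be the set of $q\in E$ for which $J_\alpha(q)$ misses $\{h\}\times Z$. These are Borel sets which shrink as $Z$ grows, and we must remove $\{0\}\times X$ from each of them. Two facts will be used.

\noindent(a) If $q\in W_\alpha$, then $J_\alpha(q)\subset W_\alpha$.

\noindent(b) Let $q'=(t',y')\in E$. Adding any one point of $A_\alpha(y';h-t')\subset\Omega$ to $Z$ removes from $W_\alpha$ every $q$ with $q'\in J_\alpha(q)$. If $t'=h$, the added point is $y'$ and it serves all $\alpha$ at once.

\smallskip
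\noindent\textit{STEP 1: Measures which charge every future.} Set $t_0:=h$, and for $k\ge1$ set $t_k:=2^{1-k}h/(n+1)$ and $\theta_k:=t_{k-1}-t_k$. Then
\begin{equation}\label{lengths}
(h/\theta_1)^n=(1+1/n)^n<3,\qquad h/\theta_k=(n+1)2^{k-1}\quad(k\ge2).
\end{equation}
Let $E_k:=\{(t,y)\in E:t\le t_k\}$, and let $\pi^k$ be the measure $\pi_{\theta_k}$ translated to $[t_k,t_{k-1}]$. On $[t_k,t_{k-1}]\times\Omega$ define
\[
\nu_k^0:=\frac{H}{H+G}\,\delta_{t_{k-1}}\otimes\frac{dy}{\vol(\Omega)},\qquad
\nu_k^\alpha:=\frac{G}{H+G}\,\pi^k\otimes\frac{\gamma_\alpha(y)^n\,dy}{G^n},
\]
where $\delta_{t_{k-1}}$ is a Dirac mass, and $\nu_k^\alpha:=0$ if $G=0$. The masses of $\nu_k^0,\ldots,\nu_k^m$ add up to one. We claim that $\mu_{\alpha,k}:=\Lambda(h/\theta_k)^n(\nu_k^0+\nu_k^\alpha)$ satisfies
\begin{equation}\label{charge}
\mu_{\alpha,k}(J_\alpha(q))\ge1\qquad\text{for all }q\in E_k.
\end{equation}
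The future of $q$ contains a point with time $t_k$, so it is enough to treat $q=(t_k,y)$. Put
\[
p_1:=\frac{\vol(A_\alpha(y;\theta_k))}{\vol(\Omega)},\qquad
p_2:=\frac1{G^n}\int_0^{\theta_k}\|\gamma_\alpha\|^n_{A_\alpha(y;t)}\,\pi_{\theta_k}(dt),
\]
with $p_2:=0$ if $G=0$. We have $B(y;(M+a)\theta_k)\subset\Omega$ and $1/\theta_k+D\le(h/\theta_k)(1/h+D)$. Thus \eqref{volume} and two applications of Jensen's inequality give
\[
a\omega_n^{1/n}\le\frac h{\theta_k}\big(Hp_1^{1/n}+Gp_2^{1/n}\big)
\le\frac h{\theta_k}(H+G)\Big(\frac{Hp_1+Gp_2}{H+G}\Big)^{1/n}.
\]
The last fraction equals $(\nu_k^0+\nu_k^\alpha)(J_\alpha(q))$, which proves \eqref{charge}.

\smallskip
\noindent\textit{STEP 2: The first round.} Let $b:=2^{n+1}$ and, for $k\ge1$, define
\[
\Psi_{\alpha,k}:=\sum_{r>k}b^{k+1-r}\mu_{\alpha,r}.
\]
This measure is carried by the times $t\le t_k$, and
\begin{equation}\label{recursion}
\Psi_{\alpha,k-1}=\mu_{\alpha,k}+b^{-1}\Psi_{\alpha,k}\qquad(k\ge2).
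\end{equation}
By \eqref{lengths}, the mass of $\Psi_{\alpha,1}$ is at most
\[
(2n+2)^n\Lambda\sum_{r\ge2}(2^n/b)^{r-2}=2(2n+2)^n\Lambda.
\]

Make $\lceil3\Lambda\log(2m(2n+2)^n)\rceil$ independent draws from the probability measure $\nu_1^0+\cdots+\nu_1^m$, recording for each draw the summand from which it comes. For every draw that lies in $E$, add one point to $Z$ as in (b), using the field $F_\alpha$ if the draw comes from $\nu_1^\alpha$. Draws from $\nu_1^0$ have time $h$ and serve all fields. Fix $\alpha$ and $q\in E_1$. By \eqref{lengths} and \eqref{charge}, each draw has probability at least $1/(3\Lambda)$ of coming from $\nu_1^0$ or $\nu_1^\alpha$ and lying in $J_\alpha(q)$. The probability that no draw does so is at most $(2m(2n+2)^n)^{-1}$, and only in that event can $q$ remain in $W_\alpha$. Write $W_\alpha^k$ for $W_\alpha$ after round $k$. By Fubini's theorem we can fix an outcome with
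\begin{equation}\label{first}
\sum_\alpha\Psi_{\alpha,1}(W_\alpha^1)\le\Lambda.
\end{equation}

\smallskip
\noindent\textit{STEP 3: The later rounds.} In round $k\ge2$ we treat each $\alpha$ separately. Put $w:=\mu_{\alpha,k}(W_\alpha^{k-1})$, so that $w\le\Psi_{\alpha,k-1}(W_\alpha^{k-1})$ by \eqref{recursion}.

If $w<1$, then (a) and \eqref{charge} show that $W_\alpha^{k-1}\cap E_k=\emptyset$, and we add nothing. If $w\ge1$, make $\lceil w\log(2b)\rceil$ independent draws from the normalized restriction of $\mu_{\alpha,k}$ to $W_\alpha^{k-1}$, and add one point for each draw as in (b). For $q\in W_\alpha^{k-1}\cap E_k$, each draw lies in $J_\alpha(q)$ with probability at least $1/w$, again by (a) and \eqref{charge}. All draws miss $J_\alpha(q)$ with probability at most $1/(2b)$. By Fubini's theorem and \eqref{recursion}, some outcome satisfies
\begin{equation}\label{halving}
\Psi_{\alpha,k}(W_\alpha^k)\le\frac1{2b}\Psi_{\alpha,k}(W_\alpha^{k-1})\le\frac12\Psi_{\alpha,k-1}(W_\alpha^{k-1}).
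\end{equation}
This also holds when $w<1$, since the left hand side then vanishes. In both cases at most $(1+\log(2b))\Psi_{\alpha,k-1}(W_\alpha^{k-1})$ points are added.

\smallskip
\noindent\textit{STEP 4: Termination and count.} By \eqref{first} and \eqref{halving}, we have $\sum_\alpha\Psi_{\alpha,k}(W_\alpha^k)\le2^{1-k}\Lambda$. Hence there is a round $k$ in which $w<1$ for every $\alpha$. At that stage no $W_\alpha$ meets $E_k\supset\{0\}\times X$, which is \eqref{landing}. Using $\Lambda\ge1$ to absorb the rounding in Step~2, we find
\begin{align*}
\#Z/\Lambda&\le3\log\big(2m(2n+2)^n\big)+1+2\big(1+(n+2)\log2\big)\\
&=3\log m+3n\log(n+1)+(5n+7)\log2+3.
\end{align*}
Finally, $(5n+7)\log2+3\le12n$ for all $n\ge1$.
\end{proof}

The next lemma turns a single $a$-curve into a continuously differentiable family of reference curves with a common endpoint.

\begin{lemma}\label{lem:curves}
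Let $F_1,\ldots,F_m$ be a nominal family for agent $i$ with mismatch $\sigma$, and let $0<a<v_{\max}(i)-\sigma$. There is $\varepsilon>0$ with the following property. For each $\alpha$ and each $a$-curve $\xi$ of $F_\alpha$ on $[0,\delta t]$ with $\xi(0)\in\R_i^-$, there is a $C^1$ map $\zeta(t;x_0)$ such that $\zeta(0;x_0)=x_0$, $\zeta(\delta t;x_0)=\xi(\delta t)$, and
\begin{equation}\label{zeta}
|\dot\zeta|<M(i)+v_{\max}(i),\qquad\zeta\in\Omega_i,\qquad|\dot\zeta-F_\alpha(\zeta)|<v_{\max}(i)-\sigma
\end{equation}
for all $t\in[0,\delta t]$ and $x_0\in\R_i^-\cap B(\xi(0);\varepsilon)$.
\end{lemma}

\begin{proof}
Let $\varpi$ be a common nondecreasing modulus of continuity of the fields on the bounded set $\Omega_i$. Choose $\varepsilon$, and then $\eta>0$, so small that
\begin{equation}\label{eps}
a+\frac{\varepsilon+\eta}{\delta t}+\varpi(\varepsilon)+\varpi(2\eta)<v_{\max}(i)-\sigma.
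\end{equation}
Put $u:=\dot\xi-F_\alpha(\xi)$ and take a continuous $\tilde u$ with $|\tilde u|\le a$ and $\int_0^{\delta t}|u-\tilde u|\le\eta$. Define
\begin{align*}
\tilde\xi(t)&:=\xi(0)+\int_0^t\big(F_\alpha(\xi)+\tilde u\big)+\frac t{\delta t}\int_0^{\delta t}(u-\tilde u),\\
\zeta(t;x_0)&:=\tilde\xi(t)+\Big(1-\frac t{\delta t}\Big)(x_0-\xi(0)).
\end{align*}
The endpoints are as required, and $|\dot\zeta-F_\alpha(\xi)|\le a+(\varepsilon+\eta)/\delta t<v_{\max}(i)$. This gives the first assertion of \eqref{zeta}, and hence the second. In particular $\tilde\xi=\zeta(\cdot\,;\xi(0))$ stays in $\Omega_i$, as does $\xi$. Since $|\tilde\xi-\xi|\le2\eta$ and $|\zeta-\tilde\xi|\le\varepsilon$, the third assertion follows from \eqref{eps}.
\end{proof}

To follow such a curve we cancel the coupling, as in \cite{BD}, with the feedback law
\begin{equation}\label{feedback}
k(t,x_i,\mathbf x_j;x_{i0}):=\dot\zeta(\min\{t,\delta t\};x_{i0})-g_i(x_i,\mathbf x_j).
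\end{equation}

\section{Well Posed Discretizations and Their Size}

We can now state the main result. The quantities $m$, $\sigma$, $F_\alpha$, $D$, $\gamma_\alpha$, $a$ and $h$, and hence the sets $A_\alpha$, may differ from agent to agent. For refinements of the decompositions $\cC_\kappa$, the \emph{index} of a cell configuration is the index which (N1) assigns to the parents of the neighbors' cells.

\begin{thm}\label{thm:main}
In the setting of Section~3, let $\cC_i$, $i\in\N$, be regular cell decompositions. Assume that each agent $i$ has a nominal family with mismatch $\sigma<v_{\max}(i)$. Choose $0<a<v_{\max}(i)-\sigma$ and $0<h\le\delta t$, put $\theta:=\delta t-h$, and let $K_i$ be given by \eqref{Lambda} and \eqref{K} with $\Omega=\Omega_i$. Then there are sets $Z_i\subset\Omega_i$ and refinements $\cS_i$ of $\cC_i$ with
\[
\#Z_i\le K_i,\qquad\#\cS_i\le2^nK_i^m\,\#\cC_i+K_i+1,
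\]
for which the discretization is well posed. More precisely, the following hold with feedback laws of the form \eqref{feedback}.

\noindent\textit{(i)} For each cell configuration of $i$, with index $\alpha$, there is $p\in Z_i$ such that every point of $A_\alpha(p;\theta)$ is a target. This nonempty set has at least the volume of a ball of radius
\begin{equation}\label{radius}
\big(a-\omega_n^{-1/n}\|\gamma_\alpha\|_{\Omega_i}\big)_+\,\frac{\theta}{1+D\theta}.
\end{equation}
If $F_\alpha$ is $L$-Lipschitz on $\Omega_i$, it contains a ball of radius $a\theta/(1+L\theta)$.

\noindent\textit{(ii)} Each point $z$ of $Q_i:=(Z_i\cup\{X_{i0}\})\cap\R_i$ has a designated cell $S_i(z)\in\cS_i$ which contains it. If $z\in\R_i^-$, every point of $A_\alpha(z;\delta t)$ is a target of each configuration with own cell $S_i(z)$ and index $\alpha$. Moreover, every $a$-curve of $F_\alpha$ on $[0,\theta]$ which starts at such a $z$ extends to an $a$-curve on $[0,\delta t]$ which ends in $Z_i$.
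\end{thm}

\begin{proof}
Fix $i$ and write $M=M(i)$. The construction uses only the original decompositions $\cC_\kappa$ of the neighbors, so it can be carried out independently for each agent.

\smallskip
\noindent\textit{STEP 1: The landing set.} Let $X:=\overline{\R_i^-}+B((M+a)\theta)$. Since $a<v_{\max}(i)$, we have $X+B((M+a)h)\subset\Omega_i$. Let $Z_i$ be the set given by Proposition~\ref{prop:landing}. An $a$-curve that starts in $\R_i^-$ is in $X$ at time $\theta$. Hence \eqref{landing} proves the last assertion of (ii).

\smallskip
\noindent\textit{STEP 2: The refinement.} Take $\varepsilon$ from Lemma~\ref{lem:curves} and tile $\Rn$ with a grid of closed cubes of diameter $\varepsilon$. Color the cubes with $2^n$ colors according to the parities of their grid coordinates. Distinct cubes of the same color are then disjoint. A \emph{piece} is a set $C\cap I$, where $C\in\cC_i$ lies in $\R_i^-$ and $I$ is a cube with $\inte(I)\cap\inte(C)\ne\emptyset$. For fixed $C$, the union of these finitely many cubes is closed and contains $\inte(C)$. By regularity, the pieces of $C$ cover $C$. We form three kinds of cells.

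First, for each $z\in Q_i\cap\R_i^-$ we choose a piece containing $z$ and make it the cell $S_i(z)$. Different points may receive the same piece.

Second, in each remaining piece we choose a point $x$ and, by \eqref{landing}, a list $(p_1,\ldots,p_m)$ with $p_\alpha\in Z_i\cap A_\alpha(x;h)$. We merge into one cell all those pieces which have the same $C$, the same color and the same list.

Third, we keep the cells of $\cC_i$ outside $\R_i^-$. For $z\in Q_i\setminus\R_i^-$, we let $S_i(z)$ be one of them which contains $z$.

All these cells have nonempty interior and their union is $\R_i$. Cells with different parents have disjoint interiors. Distinct cells with the same parent are built from different cubes, so they meet only within grid hyperplanes. We have thus obtained a compliant refinement $\cS_i$, and the bound on $\#\cS_i$ follows by counting parents, colors and lists.

\smallskip
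\noindent\textit{STEP 3: Verification of \eqref{consistency}.} Consider a configuration with own cell $S_i$ and index $\alpha$. We claim that $x'$ is a target if each of the pieces forming $S_i$ contains a point $x$ with $x'\in A_\alpha(x;\delta t)$.

On each piece, apply Lemma~\ref{lem:curves} to an $a$-curve from $x$ to $x'$. The piece lies in $\R_i^-\cap B(x;\varepsilon)$, so \eqref{zeta} holds for all its points. The pieces of $S_i$ lie in finitely many disjoint closed cubes. The resulting maps $\zeta$ and $\dot\zeta$ are therefore well defined and continuous on $[0,\delta t]\times S_i$, and \eqref{feedback} is a continuous feedback law. Under it, the system with disturbances becomes $\dot x_i=\dot\zeta(t;x_{i0})$, whose only solution from $x_{i0}$ is $\zeta(\cdot\,;x_{i0})$. This solution ends at $x'$, and the speed bound in \eqref{zeta} gives $\dist(x_i(t),S_i)<c_i(t)$ for $t>0$. Disturbances satisfying \eqref{disturbance} take values in the sets which appear in (N1) for the parent cells. Hence, along the solution,
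\begin{equation}\label{inputbound}
|k|\le|\dot\zeta-F_\alpha(\zeta)|+|F_\alpha(\zeta)-g_i(\zeta,\mathbf d_j)|<v_{\max}(i).
\end{equation}
This proves the claim.

\smallskip
\noindent\textit{STEP 4: The sets of targets.} The claim, applied to the single piece $S_i(z)$ with $x=z$, completes the proof of (ii). For (i), take $p:=p_\alpha$ if the cell is of the second kind, and any $p\in Z_i\cap A_\alpha(z;h)$ if it is $S_i(z)$. Each piece of the cell contains a point $x$ with $p\in A_\alpha(x;h)$, so that $A_\alpha(p;\theta)\subset A_\alpha(x;\delta t)$. By the claim, every point of $A_\alpha(p;\theta)$ is a target. Finally, $B(p;(M+a)\theta)\subset B(x;(M+a)\delta t)\subset\Omega_i$. The remaining assertions of (i) thus follow from Lemma~\ref{lem:volume} if $\theta>0$, and are trivial if $\theta=0$.
\end{proof}

By part (ii), an agent may follow any $a$-curve until time $\delta t-h$ and use the rest of the step to return to $Z_i$. It then never needs the other cells. Define its \emph{reduced transition system} with state set $Q_i$, initial state $X_{i0}$, actions $1,\ldots,m$, and
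\[
z\overset{\alpha}{\longrightarrow}z'\quad\text{if and only if}\quad z\in\R_i^-\ \text{ and }\ z'\in A_\alpha(z;\delta t).
\]
It has at most $K_i+1$ states. In the \emph{product} of these systems all agents move simultaneously. At the state $(z_1,\ldots,z_N)$, agent $i$ must use the index $\alpha_i$ assigned to the parents of the cells $S_\kappa(z_\kappa)$, $\kappa\in\N_i$. The next proof is the continuation argument of \cite[Section~3]{BD}, which needs no Lipschitz hypothesis for the laws \eqref{feedback}.

\begin{corollary}\label{cor:product}
Under the hypotheses of Theorem~\ref{thm:main}, consider a path of length $s\le\ell$ from $\mathbf X_0$ in the product of the reduced systems. Under the corresponding feedback laws, \eqref{system} has a unique solution from $\mathbf X_0$ on $[0,s\delta t]$. Its inputs are admissible and its values at $0,\delta t,\ldots,s\delta t$ are the states of the path. If $s<\ell$ and the path ends at $(z_1,\ldots,z_N)$, then the sets $Z_i\cap A_{\alpha_i}(z_i;\delta t)$ are nonempty, and any choice of one point from each extends the path.
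\end{corollary}

\begin{proof}
We use induction on the length. Suppose that a path of length $s<\ell$ has been realized, so that $z_i\in\R_i^-$ for all $i$. Choose any points $z_i'\in A_{\alpha_i}(z_i;\delta t)$, and let $\zeta_i$ be the reference curves from $z_i$ to $z_i'$ of Step~3 above.

Assume that $\boldsymbol\zeta=(\zeta_1,\ldots,\zeta_N)$ leaves the open set $\prod_i\R_i$, for the first time at $t^*\in(0,\delta t]$. On $[0,t^*)$ we have $f_i=g_i$ along $\boldsymbol\zeta$, and the curves $\zeta_\kappa$ satisfy \eqref{disturbance}. The pointwise estimate \eqref{inputbound} gives $|\dot\zeta_i-f_i(\zeta_i,\boldsymbol\zeta_j)|<v_{\max}(i)$ there. So $\boldsymbol\zeta$ prolongs the solution with admissible inputs up to time $s\delta t+t^*\le T$. This forces $\zeta_i(t^*)\in\R_i$ for all $i$, a contradiction.

Hence $\boldsymbol\zeta$ stays in $\prod_i\R_i$ and solves the closed loop with admissible inputs. In that open set the closed loop reads $\dot x_i=\dot\zeta_i(t)$, which gives uniqueness. In particular $z_i'\in\R_i$, so $z_i'\in Q_i$ whenever $z_i'\in Z_i$. Such choices exist by Theorem~\ref{thm:main}(ii).
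\end{proof}

We next express the hypothesis in the terms of \eqref{old1} and \eqref{old2}.

\begin{corollary}\label{cor:lipschitz}
Let the decompositions $\cC_i$ be regular, with reference points and diameters as in Section~3. For each $i$, let $g_i$ be $L_1(i)$-Lipschitz in $\mathbf x_j$ on $\Omega_i\times\prod_{\kappa\in\N_i}\R_\kappa$. Assume that, for each $\mathbf y\in\prod_{\kappa\in\N_i}\R_\kappa$, the divergence of $g_i(\cdot,\mathbf y)$ on $\Omega_i$ is bounded below by an $L^n$ function. If
\begin{equation}\label{new}
\sigma:=L_1(i)\Big(\frac{\Delta(i)}2+\mathbf M(i)\delta t\Big)<v_{\max}(i)
\end{equation}
for every $i$, then Theorem~\ref{thm:main} applies with this mismatch and $m=\prod_{\kappa\in\N_i}\#\cC_\kappa$.

In particular, it applies to regular decompositions under the hypotheses of \cite[Theorem~5.1]{BD}, even with \eqref{old1} omitted. In that case $a$ and $h$ can be chosen so that the targets of every refined configuration include a ball of radius $\lambda v_{\max}\delta t$.
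\end{corollary}

\begin{proof}
To each choice of cells $C_\kappa$, $\kappa\in\N_i$, associate the field $g_i(\cdot,(x_{C_\kappa})_{\kappa\in\N_i})$. For $y_\kappa$ as in (N1) we have $|y_\kappa-x_{C_\kappa}|\le d_{\max}(\kappa)/2+c_\kappa(\delta t)$. The triangle inequality in $\mathbb R^{N_i}$ gives (N1) with $\sigma$ as in \eqref{new}, and (N2) holds by assumption.

Under the hypotheses of \cite{BD} these fields are $L_2$-Lipschitz on $\Omega_i$, so (N2) holds with $D=L_2$ and $\gamma_\alpha=0$. Choose
\[
a:=\frac{d_{\max}}{2\delta t}+\lambda v_{\max}(1+L_2\delta t),\qquad h:=\frac{d_{\max}}{2a}<\delta t.
\]
Then \eqref{old2} says exactly that $a+\sigma<v_{\max}$. Also $a\theta=\lambda v_{\max}\delta t(1+L_2\delta t)$, whence $a\theta/(1+L_2\theta)\ge\lambda v_{\max}\delta t$.
\end{proof}

\begin{rem}
\textit{(i)} Consider consensus in an incompressible current, namely $f_i=V_i(x_i)+\beta\sum_{\kappa\in\N_i}(x_\kappa-x_i)$ with $\beta>0$ and $V_i$ continuous and divergence free. Let $M(i)$ bound $|f_i|$ on $(\R_i+B(1))\times\prod_{\kappa\in\N_i}\R_\kappa$, let $g_i$ be the radial truncation, and let $c_i(\delta t)\le1$. Then we can take $L_1=\beta\sqrt{N_i}$, $D=\beta N_i$ and $\gamma_\alpha=0$. The currents enter \eqref{new} and $K_i$ only through the bounds $M(\cdot)$ and the overapproximations of the reachable sets.

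\noindent\textit{(ii)} There is also a gain when $L_2$ is small. Condition \eqref{old1} forces $d_{\max}(\kappa)<2v_{\max}(\kappa)\delta t$. In contrast, \eqref{new} allows $d_{\max}(\kappa)=2c_\kappa(\delta t)$ as soon as $2L_1(i)\mathbf M(i)\delta t<v_{\max}(i)$ for all $i$. The cells which an agent must distinguish for its neighbors, and which index its actions, can then be wider by the factor $1+M(\kappa)/v_{\max}(\kappa)$.

\noindent\textit{(iii)} The proof of Theorem~\ref{thm:main} works with any finite subset of $\Omega_i$ that satisfies \eqref{landing}. If the nominal fields are $L$-Lipschitz on $\Omega_i$, Lemma~\ref{lem:volume}(i) shows that any $ah/(1+Lh)$-net of $\Omega_i$ will do. When $Lh$ is moderate, this choice avoids the term $\log m$.
\end{rem}

We close with lower bounds. The sinks in part (i) are of the kind used in \cite{CNS} to obstruct homogenization.

\begin{prop}\label{prop:sharp}
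Consider one agent without neighbors, with input bound $v$, initial state $0$, $M=2v$ and $f=g=F$. Let $\R^-=\R$ be a bounded open set containing $B(3vT)$.

\noindent\textit{(i)} For every integer $k\ge0$ and every $\eta>0$ there is a Lipschitz field $F$ which satisfies \eqref{div} with $D=0$ and $\int\gamma^n=k\omega_nv^n$, and has the following property. Any set which can be reached at time $\delta t$ from every point of $\R$, with admissible inputs, has at least
\begin{equation}\label{lower}
\max\Big\{k,\ (1-\eta)\frac{\vol(\R)}{\omega_n(v\delta t)^n}\Big\}
\end{equation}
points. Every well posed discretization has at least as many cells. For any given $0<p<n$, one can also require $\int\gamma^p\le\eta$.

\noindent\textit{(ii)} For every $L\ge1/T$ there are an $L$-Lipschitz field $F$ with $\dv F\ge0$ and two points of $\R$ at distance $2v/L$, such that no cell containing both has a target.
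\end{prop}

\begin{proof}[Proof of (i)]
Choose distinct points $x^1,\ldots,x^k\in\R$, and $\rho>0$ so small that the balls $B(x^s;2\rho)$ are disjoint and lie in $\R$. Put $\psi(r):=vr/\rho$ for $r\le\rho$ and $\psi(r):=v(1-n(r-\rho)/\rho)_+$ for $r\ge\rho$. Define
\[
F(x):=-\sum_{s=1}^k\psi(|x-x^s|)\frac{x-x^s}{|x-x^s|},
\]
with $F(x^s):=0$. This field is Lipschitz, bounded by $v$ and supported in the chosen balls. At distance $r<2\rho$ from $x^s$, its divergence is $-\psi'(r)-(n-1)\psi(r)/r$. That equals $-nv/\rho$ for $r<\rho$ and is nonnegative for almost every $r>\rho$. We may therefore take $\gamma=v/\rho$ on the balls $B(x^s;\rho)$ and $\gamma=0$ elsewhere. Then $\int\gamma^p=k\omega_nv^p\rho^{n-p}$, which gives both statements about $\gamma$ when $\rho$ is small.

Along a solution with admissible input, $r=|x-x^s|$ satisfies $\dot r\le v-\psi(r)\le(nv/\rho)(r-\rho)$ while $\rho\le r\le2\rho$. By Gronwall's inequality, no solution leaves $B(x^s;\rho)$. The set in question thus has a point in each of these $k$ balls.

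Next, project a solution onto any line. The support of $F$ projects into $k$ intervals of total length at most $4k\rho$, and outside these intervals the projected solution has speed at most $v$. Hence $|x(\delta t)-x(0)|\le v\delta t+4k\rho$. The balls of this radius about the points of the set must cover $\R$, and \eqref{lower} follows for small $\rho$. In a well posed discretization, choosing one target for each cell produces a set of this kind.

\noindent\textit{Proof of (ii).} Fix a unit vector $u$ and let $F(x):=\phi(\langle x,u\rangle)u$, where $\phi(s):=\max\{-2v,\min\{2v,Ls\}\}$. Then $\dv F\ge0$. By Gronwall's inequality, no solution with admissible input leaves either of the disjoint half spaces $\{\pm\langle x,u\rangle\ge v/L\}$. The points $\pm(v/L)u\in\R$ therefore cannot be steered to a common point.
\end{proof}

For the fields of part (i), Theorem~\ref{thm:main} applies with $m=1$, $\sigma=0$, $h=\delta t$ and the decomposition consisting of the single cell $\R$. As $a\uparrow v$,
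\[
\Lambda^{1/n}\to\Big(\frac{\vol(\Omega)}{\omega_n(v\delta t)^n}\Big)^{1/n}+k^{1/n},
\]
and $\vol(\Omega)/\vol(\R)$ is close to one when $\R$ is a large ball. When either term dominates, our bound on the landing set thus exceeds \eqref{lower} only by the factor $3(n\log(n+1)+4n)$ in the limit. In general the loss is at most $2^n$ times larger. The bound on the total number of cells is then also optimal up to a factor depending only on $n$. These lower bounds concern abstractions that serve every point of $\R$, as well posedness requires. They do not concern the states visited from one fixed initial condition.

\section{Conclusions and Future Work}

For continuous couplings whose variation with the neighbors' positions stays below the input bound, a one-sided $L^n$ bound on the divergence can replace the Lipschitz constant in the agent's own state. Regular decompositions then have well posed refinements, and they contain reduced abstractions with an explicit number of states. In this bound local compression is charged, whereas expansion, shear and rotation are not.

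Several questions are not settled here. The dependence on the neighbors still restricts the time step through \eqref{new}. We make no claim that the dependence of our bounds on $m$ is optimal. Finally, the landing sets come from an existence argument, and we have not bounded the cost of computing them or the transitions between them.

\end{document}
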